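# Individual and Joint Distributionally Robust Chance Constraints for Log-Concave Distributions on an Ellipsoid

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study linear chance constraints that must hold for every log-concave distribution supported in a given ellipsoid and having its mean at the center. For one inequality, Li, Mathieu, and Jiang derived inner and outer second-order cone approximations and left the exact reformulation open. We give this reformulation at every risk level ε. Its safety coefficient is 1−2ε when ε ≤ 1/3. We then treat m inequalities jointly. If any two normalized normals are either opposite or at least β away from being opposite, and m√ε/β is below a universal constant, the joint constraint reduces exactly to conditions on single inequalities and opposite pairs. For small β, this threshold has the best possible order. For arbitrary normals and ε ≤ 1/3, we determine the best uniform safety margin up to universal factors, for every m and every dimension. It deteriorates at most logarithmically in m, whereas the Bonferroni margin deteriorates linearly. The universal constants are not computed.**

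***Index Terms*—Chance constraint, joint chance constraint, log-concave distribution, distributionally robust optimization, localization, optimal power flow**

## I. Introduction

A power system dispatch has to respect many line, generator, and reserve limits under forecast errors whose distribution is only partly known. Distributionally robust (DR) chance constraints bound the probability of a violation over a whole family of distributions. Li, Mathieu, and Jiang [1] proposed the family of log-concave distributions with a given mean and an ellipsoidal support around it. For a single inequality and ε ≤ 1/4, their main theorem gives a sufficient second-order cone (SOC) constraint with coefficient $1-2\log(1-\epsilon)/d^*$, where $d^*\approx-1.59$. They also show that the coefficient cannot be smaller than $1-2\epsilon$. They list exact reformulations and joint constraints as future work.

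Sharp log-concave tail bounds are known under other information. For a given mean and variance, one-sided bounds are given in [2], [3]. Grechuk and Zabarankin [4] recently obtained the two-sided bound and an exact SOC form of one centered two-sided constraint. Bounds using the mean and one endpoint of the support go back to Barlow and Marshall [5], and Letwin and Yaskin [6] proved such bounds for convex bodies. All of these concern a single linear function of the uncertainty. Exact results for two-sided or joint constraints [7], [8] use convex, moment-based ambiguity sets, whereas log-concave distributions do not form a convex set. In convex geometry, Nazarov and Livshyts bounded the surface measure of a polytope in terms of the logarithm of its number of facets, for Gaussian and rotation-invariant measures (see [9]). Here the distribution need not have any symmetry and can adapt to the constraints.

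This paper makes three contributions for the ambiguity set of [1]. 1) We replace the main theorem of [1] by an exact reformulation for all $\epsilon\in(0,1)$. 2) We reformulate joint constraints exactly when $m\sqrt\epsilon$ is small relative to a separation parameter of the normals. In this regime, if no two normals are opposite, every inequality can use the whole risk budget. 3) For arbitrary normals in dimension $n$ and $\epsilon\le1/3$, we show that the best uniform coefficient is $1-\Delta$, where $\Delta$ is within universal factors of

$$\frac{\epsilon}{\min\{n,k^*\}},\qquad k^*=\min\{k\in\mathbb N:\ (k/\epsilon)^{k/2}\ge m\}\le 1+2\log m .$$

Splitting the risk equally among the inequalities gives only $2\epsilon/m$. We also find the exact asymptotic constant as $\epsilon\to0$ when $m=\lceil\epsilon^{-\alpha}\rceil$ and $2\alpha$ is not an integer.

Section II states the model, and Section III proves the probability estimates. Section IV contains the main results. Section V applies them to the test system of [1], and Section VI concludes.

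## II. Distributionally Robust Chance Constraints

### A. Formulation

Let $\xi\in\mathbb R^n$ be random, let $x$ be the design vector, and let $a_i(x)$ and $b_i(x)$ be affine. We consider

$$\inf_{\mathbb P\in\mathcal D}\mathbb P\left(a_i(x)^T\xi\le b_i(x),\ i=1,\dots,m\right)\ge1-\epsilon. \tag{1}$$

Fix $\mu\in\mathbb R^n$, $\Sigma\succ0$, and $r>0$. Write $|\cdot|$ for the Euclidean norm and $\pi_i(x)=r|\Sigma^{1/2}a_i(x)|$. We compare (1) with

$$a_i(x)^T\mu+\kappa\,\pi_i(x)\le b_i(x),\qquad i=1,\dots,m. \tag{2}$$

For $\kappa\ge0$, these are SOC constraints. We call $1-\kappa$ the *margin*. A larger margin gives a larger feasible set.

### B. Ambiguity Set

*Definition 2.1:* A distribution $\mathbb P$ is log-concave if $\mathbb P(\theta A+(1-\theta)B)\ge\mathbb P(A)^\theta\mathbb P(B)^{1-\theta}$ for all nonempty compact $A,B$ and all $\theta\in(0,1)$.

As in [1], lower-dimensional supports are allowed, and

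$$\mathcal D=\{\mathbb P\text{ log-concave}:\ \mathbb E\xi=\mu,\ |\Sigma^{-1/2}(\xi-\mu)|\le r\text{ a.s.}\}. \tag{3}$$

Thus $X=\Sigma^{-1/2}(\xi-\mu)/r$ ranges over the class $\mathcal L_n$ of centered log-concave random vectors in the unit ball $\mathbb B^n$. A row with $\pi_i=0$ is deterministic and is represented exactly by (2), so we omit such rows. For the others, define the *normal* and the *depth*

$$u_i=\frac{\Sigma^{1/2}a_i(x)}{|\Sigma^{1/2}a_i(x)|},\qquad \delta_i=1-\frac{b_i(x)-a_i(x)^T\mu}{\pi_i(x)}. \tag{4}$$

Row $i$ is violated exactly when $u_i^TX>1-\delta_i$, and (2) says that $\delta_i\le1-\kappa$ for all $i$.

The letters $c,C$ denote positive universal constants that may change between occurrences. We use four known facts.

- **(F1)** A distribution is log-concave if and only if it has a log-concave density on the affine hull of its support. Log-concavity is preserved by affine maps, conditioning on convex sets, and weak limits [10].
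- **(F2)** Every log-concave vector $V$ satisfies $\mathbb E|V|^4\le C(\mathbb E|V|^2)^2$ [10], [11].
- **(F3)** A log-concave density $f$ on $\mathbb R^d$ with covariance $\Gamma$ satisfies $\sup f\le C^d(\det\Gamma)^{-1/2}$. This is the slicing theorem of Klartag and Lehec [12], in its equivalent form for densities [11]. For bounded $d$ it is classical.
- **(F4)** If a log-concave density $f$ on $\mathbb R$ has quantile function $Q$, then $I=f\circ Q$ is positive and concave on $(0,1)$ [13]. Hence $Q'=1/I$ is convex.

## III. Projection and Localization Properties

### A. One-Dimensional Projections

The first estimate uses both endpoints of the support. Its proof applies the classical sign-change method [14] to the derivative of the quantile function.

**Lemma 3.1:** Let $S\in[-A,B]$ be centered and log-concave. For $0<\epsilon\le1/3$,

$$\mathbb P\big(S>\epsilon(2-3\epsilon)A+(1-\epsilon)(1-3\epsilon)B\big)\le\epsilon. \tag{5}$$

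Consequently, if $\eta\ge0$ and $B>|A-B|$, then

$$\mathbb P(S>B-\eta)\le\frac{\eta}{2(B-|A-B|)} \tag{6}$$

whenever the right side is at most $1/3$.

*Proof:* Put $p=1-\epsilon$, $\alpha_1=\epsilon(2-3\epsilon)>0$, and $\alpha_2=(1-\epsilon)(1-3\epsilon)\ge0$. We may assume that $S$ is nondegenerate and that its support is exactly $[-A,B]$. Let $q=Q'$. Since $\int_0^1Q=0$,

$$A=\int_0^1(1-s)q(s)\,ds,\qquad B=\int_0^1sq(s)\,ds,\qquad Q(p)=\int_0^pq(s)\,ds-A. \tag{7}$$

Therefore $\alpha_1A+\alpha_2B-Q(p)=\int_0^1Kq$, where

$$K(s)=(1+\alpha_1)(1-s)+\alpha_2s-\mathbf 1_{\{s\le p\}}.$$

Direct integration gives $\int_0^1K=\int_0^1sK=0$. The function $K$ is affine on $[0,p]$, positive at $0$, and positive on $(p,1)$. Hence, for some $s_0\in(0,p)$, it is nonpositive on $[s_0,p]$ and nonnegative elsewhere.

Let $\ell$ be the affine function agreeing with $q$ at $s_0$ and $p$. Convexity of $q$ gives $K(q-\ell)\ge0$. Thus $\int Kq\ge\int K\ell=0$, which proves (5).

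The threshold in (5) equals $B-2\epsilon B+\alpha_1(A-B)$, which is at most $B-2\epsilon(B-|A-B|)$. This gives (6). ■

### B. Probability of a Cap

**Lemma 3.2:** Let $V\in\mathbb R^d$ be centered, with log-concave density $f$ and covariance $\Gamma$. For $l\in\{1,2,3\}$ and all $y$,

$$|y_1|^lf(y)\le C^d\,\Gamma_{11}^{l/2}(\det\Gamma)^{-1/2}. \tag{8}$$

*Proof:* Log-concavity gives $f(y)f(z)\le(\sup f)\,f((y+z)/2)$. Multiply by $|y_1+z_1|^l$ and integrate in $z$. Jensen's inequality on the left yields

$$|y_1|^lf(y)\le2^{d+l}(\sup f)\,\mathbb E|V_1|^l.$$

Now apply (F2) and (F3). ■

For $X\in\mathcal L_n$, let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of its covariance, with orthonormal eigenvectors $e_1,\dots,e_n$. Define

$$\sigma_j^2=\sum_{i>j}\lambda_i,\qquad j\ge0.$$

Then $\sigma_0\le1$, and $\sigma_j=0$ for $j\ge n$. The next lemma shows that a cap has small probability unless $X$ lies close to a low-dimensional subspace.

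**Lemma 3.3:** Let $X\in\mathcal L_n$, $k\ge1$, and $\sigma_k>0$. If $|u|=1$ and $1/2\le t\le t+\eta\le1$, then

$$\mathbb P\big(u^TX>t,\ |X|\le t+\eta\big)\le\frac{\eta\,(C\eta)^{k/2}}{\sigma_0\sigma_1\cdots\sigma_k}. \tag{9}$$

*Proof:* For $l=0,\dots,k$, let $J_l$ consist of the indices $i\le n$ congruent to $l+1$ modulo $k+1$. Put $w_l=\sum_{i\in J_l}\lambda_i$. Since the eigenvalues are nonincreasing,

$$\sigma_l^2/(k+1)\le w_l\le1.$$

Take independent uniform signs $\chi_i$, and define $G:\mathbb R^n\to\mathbb R^{k+1}$ by $(Gy)_l=\sum_{i\in J_l}\chi_ie_i^Ty$. The average of $|Gy|^2$ over the signs is $|y|^2$. For every choice of signs, the coordinates of $GX$ are uncorrelated and have variances $w_l$.

Let $U=u^TX$. We may assume $\operatorname{Var}U>0$, since otherwise $U=0$ almost surely. On the event in (9), we have $|X-Uu|^2\le2\eta$. By Markov's inequality in the signs and Fubini's theorem, we can fix the signs so that the left side of (9) is at most

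$$2\,\mathbb P\big(t<U\le t+\eta,\ |GX-U\,Gu|\le2\sqrt\eta\big). \tag{10}$$

Let $\rho_l$ be the correlation of $U$ with $(GX)_l$. Bessel's inequality gives $\sum_l\rho_l^2\le1$. Delete a row of $G$ with the largest $\rho_l^2$, and call the remaining map $G'$. The correlation matrix of $(U,G'X)$ has determinant equal to one minus the sum of the remaining $\rho_l^2$, which is at least $1/(k+1)$. The covariance $\Gamma$ of this vector therefore satisfies

$$\det\Gamma\ge(\operatorname{Var}U)\,(k+1)^{-(k+2)}\,\sigma_0^2\cdots\sigma_k^2.$$

By (8) with $l=1$, its density at points with first coordinate at least $1/2$ is at most $C^{k+1}(k+1)^{(k+2)/2}/(\sigma_0\cdots\sigma_k)$.

The event in (10) confines $(U,G'X)$ to a set of such points with volume

$$\eta\,(2\sqrt\eta)^k\operatorname{vol}(\mathbb B^k)\le\eta\,(C\eta/k)^{k/2}.$$

Multiplying the two bounds and using $(k+1)^{(k+2)/2}k^{-k/2}\le C^k$ proves (9). ■

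### C. Probability of a Shell

We use a form of the Lovász–Simonovits localization method [15] due to Fradelizi and Guédon [16]. We include its short proof.

**Lemma 3.4:** Let $X\in\mathcal L_n$, and let $\Pi$ be an orthogonal projection of rank at most $j$. The distribution of $X$ is a mixture of log-concave distributions on $\mathbb B^n$, each having a support of dimension at most $j$ and a mean $\nu$ with $\Pi\nu=0$.

*Proof:* Let $\mathcal M$ be the set of log-concave distributions on $\mathbb B^n$ whose mean is annihilated by $\Pi$. It is weakly compact by (F1). By the theorems of Choquet and Milman, each of its members is a mixture of extreme points of its closed convex hull, and these extreme points belong to $\mathcal M$.

Suppose that $P\in\mathcal M$ has a support of dimension greater than $j$. Choose a relative interior point $y_0$ and a $(j+1)$-dimensional subspace $W$ parallel to the support. The map

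$$\theta\mapsto\int_{\{\theta^T(y-y_0)\ge0\}}\Pi y\,dP(y)$$

is continuous and odd on the unit sphere of $W$. By the Borsuk–Ulam theorem, it has a zero. Conditioning on the two corresponding half-spaces writes $P$ as a proper mixture of two distinct members of $\mathcal M$. Thus $P$ is not extreme. ■

We call the distributions in this mixture *components*. We always let $\Pi$ project onto the span of the $e_i$ with $i\le j$. Then $\nu$ is the component mean of $X-\Pi X$. Averaging over components, Jensen's inequality and (F2) give

$$\mathbb E|\nu|^2\le\sigma_j^2,\qquad \mathbb E|\nu|^4\le\mathbb E|X-\Pi X|^4\le C\sigma_j^4. \tag{11}$$

We also need to pass from thick shells to thin ones. Let $g$ be convex on $\mathbb R^n$ with $g\le1$ on $\mathbb B^n$, and put $\psi(\delta)=\mathbb P(g(X)>1-\delta)$. Then $1-\psi$ is log-concave and $\psi(0)=0$. If $0\le\delta<\delta_0$ and $\psi(\delta_0)<1$, it follows that

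$$\psi(\delta)\le-\frac{\delta}{\delta_0}\log(1-\psi(\delta_0))\le\frac{\delta}{\delta_0}\cdot\frac{\psi(\delta_0)}{1-\psi(\delta_0)}. \tag{12}$$

**Lemma 3.5:** Let $X\in\mathcal L_n$, $j\ge0$, $\sigma_j\le1/12$, and $0\le\delta\le1/2$. Then

$$\mathbb P(|X|>1-\delta)\le\delta\,\big(j+12(j+1)\sigma_j\big). \tag{13}$$

*Proof:* Consider a component $P$ with mean $\nu$, support $H$ of dimension $d\le j$, and density $f$. For $0\le s\le1$,

$$P\big(\nu+s(H-\nu)\big)\ge s^d\int_Hf(y)^sf(\nu)^{1-s}\,dy\ge s^d.$$

The last step is Jensen's inequality for the convex function $f^{s-1}$. This step is standard; see, e.g., [17].

If $|\nu|\le1/2$, take $s=1-\delta/(1-|\nu|)$. The contracted support then lies in $(1-\delta)\mathbb B^n$, so

$$P(|y|>1-\delta)\le d(1-s)\le j\delta(1+2|\nu|).$$

For a point mass with $|\nu|\le1/2$, this probability is zero.

Write $\sigma=\sigma_j$ and $\psi(\delta)=\mathbb P(|X|>1-\delta)$. By (11), the components with $|\nu|>1/2$ have total weight at most $4\sigma^2$. Hence

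$$\psi(\delta)\le j\delta(1+2\sigma)+4\sigma^2.$$

For $\delta\ge\delta_0:=\sigma/(j+1)$, this is at most $\delta(j+6(j+1)\sigma)$. In particular, $\psi(\delta_0)\le3\sigma/2$. For $\delta<\delta_0$, (12) gives

$$\psi(\delta)\le\delta\,(j+6(j+1)\sigma)(1+2\sigma).$$

Both bounds imply (13). ■

The exact joint reformulation needs a one-sided version for $j=1$, with an error that is quadratic in $\sigma_1$.

**Lemma 3.6:** There are universal $c_1,C_1>0$ with the following property. If $X\in\mathcal L_n$, $\sigma_1\le c_1$, $0\le\delta\le1/10$, and $e=\pm e_1$, then

$$\mathbb P\big(|X|>1-\delta,\ e^TX>0\big)\le\frac\delta2\,(1+C_1\sigma_1^2). \tag{14}$$

*Proof:* Write $\sigma=\sigma_1$, $y_\perp=y-(e^Ty)e$, and $E=\{y:|y|>1-\delta,\ e^Ty>0\}$. Apply Lemma 3.4 with $j=1$. We first show that every component $P$ with $|\nu|\le1/10$ satisfies

$$P(E)\le\frac\delta2+C\delta\tau^2,\qquad \tau^2:=\int|y_\perp|^2\,dP(y). \tag{15}$$

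This is trivial for a point mass. Otherwise, $P$ is the distribution of $\nu+Sv$, where $|v|=1$, $e^Tv\ge0$, and $S$ is centered and log-concave. Put

$$h=\nu^Tv,\qquad R(t)=(t^2-|\nu|^2+h^2)^{1/2}.$$

Then $S\in[-A,B]$ with $A=R(1)+h$ and $B=R(1)-h$. Since $e^T\nu=0$, the event $E$ forces $S>0$. It therefore forces $S>B-\eta$, where

$$\eta=R(1)-R(1-\delta)\le\delta(1+|\nu|^2).$$

We have $B-\eta\ge1/2$ and $B-|A-B|\ge1-|\nu|^2-3|h|\ge0.69$. There are two scenarios.

- Scenario 1. If $\mathbb ES^2$ is below a sufficiently small universal constant, then (8) with $d=1$ and $l=2$ bounds the density of $S$ by $1/4$ on $[1/2,\infty)$. Hence $P(E)\le\eta/4\le\delta/2$.
- Scenario 2. Otherwise, (6) gives $P(E)\le\delta/2+C\delta(|\nu|^2+|h|)$. Here $\tau^2=|\nu|^2+|v_\perp|^2\,\mathbb ES^2$. Thus $|\nu|^2\le\tau^2$ and $|h|\le|\nu||v_\perp|\le\tau^2/(\mathbb ES^2)^{1/2}\le C\tau^2$.

This proves (15).

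Now take the convex function $g(y)=(|y_\perp|^2+\max\{e^Ty,0\}^2)^{1/2}$, and let $\psi$ be as in (12). The set $\{g>1-\delta\}$ contains $E$ and is contained in $E\cup\{|y_\perp|>1/2\}$. Average (15) over the components, and use the fourth moments in (11) to bound the probabilities of $|\nu|>1/10$ and $|X_\perp|>1/2$. We obtain

$$\psi(\delta)\le\delta/2+C\delta\sigma^2+C\sigma^4.$$

This proves (14) for $\delta\ge\sigma^2$. For small $c_1$, it also gives $\psi(\sigma^2)\le\frac{\sigma^2}2(1+C\sigma^2)\le\sigma^2\le1/2$. The case $\delta<\sigma^2$ then follows from (12) with $\delta_0=\sigma^2$. ■

## IV. Main Results

### A. Exact Reformulation of an Individual Constraint

**Theorem 4.1:** Let $m=1$ and $0<\epsilon<1$. Then (1) is equivalent to (2) with

$$\kappa=\begin{cases}1-2\epsilon,&\epsilon\le1/3,\\[4pt] \displaystyle\sup_{\gamma>0}\ \frac{\log\big(1+(1-\epsilon)(e^\gamma-1)\big)}{\gamma/(1-e^{-\gamma})-1}-1,&\epsilon>1/3.\end{cases} \tag{16}$$

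*Proof:* As in [1, Lemma 3.1], $S=u_1^TX$ ranges over all of $\mathcal L_1$, since $X=Su_1$ is admissible for each $S\in\mathcal L_1$. With $p=1-\epsilon$, we must show that $\kappa$ is the supremum of the $p$-quantiles in $\mathcal L_1$. For $\epsilon\le1/3$, this follows from (5) with $A=B=1$, and the uniform distribution attains the bound.

Let $\epsilon>1/3$. For $\gamma>0$, let $T_\gamma$ have density proportional to $e^{\gamma t}$ on $[0,1]$. Since $\mathbb ET_\gamma\ge1/2$, the variable $T_\gamma/\mathbb ET_\gamma-1$ belongs to $\mathcal L_1$. Its $p$-quantile is the fraction in (16) minus one. This proves the lower bound. Letting $\gamma\to0$ and $\gamma\to\infty$ also shows that $\kappa\ge\max\{2p-1,0\}$.

For the upper bound, it suffices to prove $Q(p)\le\kappa A$ for every nondegenerate centered log-concave $S$ with compact support $[-A,B]$. By (7),

$$zA-Q(p)=\int_0^1\frac{K_z}{I},\qquad K_z(s)=(1+z)(1-s)-\mathbf 1_{\{s\le p\}}.$$

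First suppose that $I$ is affine and positive on $[0,1]$. If $I$ is increasing, then $S$ is an increasing affine image of some $T_\gamma$, and the claim follows from (16). Otherwise, $q=1/I$ is nondecreasing, and there are two scenarios.

- Scenario 1. If $p\le1/2$, convexity of $Q$ gives $Q(p)\le Q(1/2)\le\int_0^1Q=0$.
- Scenario 2. If $1/2<p<2/3$, put $K=K_{2p-1}$. It changes sign at $1-1/(2p)$ and at $p$, and it satisfies $\int K=0$ and $\int sK=p(2-3p)/6>0$. The affine interpolant $\ell$ of $q$ at these two points is nondecreasing. Hence $\int Kq\ge\int K\ell\ge0$, so $Q(p)\le(2p-1)A$.

For general $I$, fix $z>\kappa$ and put $s_0=z/(1+z)$. If $s_0\ge p$, then $K_z\ge0$. Otherwise, let $\ell$ be the affine interpolant of $I$ at $s_0$ and $p$. Then $0<\ell\le I$ on $[s_0,p]$, where $K_z\le0$, and $\ell\ge I$ elsewhere, where $K_z\ge0$. Since $1/I$ is integrable, $\ell$ cannot vanish at $0$ or $1$. The affine case now gives

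$$\int_0^1K_z/I\ge\int_0^1K_z/\ell\ge0.$$

In both cases $Q(p)\le zA$, and we let $z\downarrow\kappa$. ■

Thus the relaxing approximation of [1] is exact for $\epsilon\le1/3$. The second branch of (16) uses only one endpoint of the support. It is a bound of the kind found in [5], [6], and we claim no novelty for its truncated exponential extremizers.

### B. Exact Reformulation of a Joint Constraint

**Theorem 4.2:** There is a universal $c_*\in(0,1)$ with the following property. Let $0<\beta\le1$ and $m\sqrt\epsilon\le c_*\beta$. In every dimension, (1) holds at any design $x$ satisfying

$$\delta_i\le2\epsilon\ \text{ for all }i,\qquad \delta_i+\delta_j\le2\epsilon\ \text{ whenever }|u_i+u_j|<\beta. \tag{17}$$

If every pair of normals at $x$ satisfies either $u_i=-u_j$ or $|u_i+u_j|\ge\beta$, then (1) is equivalent to (17).

The proof shows that a violating distribution must be concentrated near a line. Spreading away from the line can add mass to the boundary shell, but the $m$ caps then miss at least as much mass as is added.

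*Proof:* For necessity, let $X$ be uniform on the segment $[-u_i,u_i]$. Then (1) forces $\delta_i\le2\epsilon$, and it forces $\delta_i+\delta_j\le2\epsilon$ if $u_j=-u_i$.

For sufficiency, discard the rows with $\delta_i\le0$. Let $D_i=\{y\in\mathbb B^n:u_i^Ty>1-\delta_i\}$, and suppose that some $X\in\mathcal L_n$ has

$$v:=\mathbb P\Big(X\in\bigcup_iD_i\Big)>\epsilon.$$

We take $c_*\le1/20$ and decrease it finitely many times below. Every $y\in D_i$ satisfies

$$|y-u_i|\le2\sqrt\epsilon\le\beta/10. \tag{18}$$

*1) Concentration near a line.* Lemma 3.5 with $j=0$ and $\delta=2\epsilon$ implies $\sigma_0\ge1/24$. Put $\sigma=\sigma_1$. If $\sigma>0$, Lemma 3.3 with $k=1$, $t=1-2\epsilon$, and $\eta=2\epsilon$ gives $\epsilon<Cm\epsilon^{3/2}/\sigma$. In all cases, therefore,

$$\sigma\le Cc_*\beta. \tag{19}$$

For small $c_*$, we have $\sigma\le c_1$ and $\lambda_1=\sigma_0^2-\sigma^2\ge1/600$.

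Let $e=e_1$ and $N_\pm=\{i:|u_i\mp e|<\beta/2\}$. If $i\in N_+$ and $j\in N_-$, then $|u_i+u_j|<\beta$. By (17), we can choose $\delta_+,\delta_-\ge0$ with $\delta_++\delta_-=2\epsilon$ such that $\delta_i\le\delta_\pm$ for $i\in N_\pm$. Reversing $e$ if necessary, assume $\delta_+\ge\epsilon$. By (18), $\pm e^Ty>0$ on $D_i$ for $i\in N_\pm$.

*2) Caps far from the line.* Let $i\notin N_+\cup N_-$. The part $u_{i\perp}$ of $u_i$ orthogonal to $e$ satisfies

$$|u_{i\perp}|^2\ge1-|u_i^Te|\ge\beta^2/8.$$

Put $w=u_{i\perp}/|u_{i\perp}|$. By (18), $w^Ty\ge\beta/5$ on $D_i$.

The variables $w^TX$ and $e^TX$ are uncorrelated, with variances $s^2\le\sigma^2$ and $\lambda_1$. If $s=0$, then $D_i$ has probability zero. Otherwise, (8) with $l=3$ bounds their joint density by $C\sigma^2/\beta^3$ on the projection of $D_i$ to the plane spanned by $w$ and $e$. This plane contains $u_i$, so the projection fits in a rectangle with sides $2\epsilon$ and $4\sqrt\epsilon$. Together, these caps have probability at most

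$$Cm\epsilon^{3/2}\sigma^2/\beta^3\le C_2\,\epsilon\sigma^2/\beta^2, \tag{20}$$

where $C_2$ does not depend on $c_*$.

*3) Caps near the line.* Put

$$L=4(C_1+C_2),\qquad \eta=L\epsilon\sigma^2/\beta^2,\qquad t=1-\delta_+.$$

By (19), $\eta\le\epsilon\le\delta_+$ when $c_*$ is small. Split each cap indexed by $N_+$ at the radius $t+\eta$. By Lemma 3.3, the parts with $|y|\le t+\eta$ have total probability at most

$$\frac{Cm\eta^{3/2}}{\sigma}=C\sqrt L\,\frac{m\sqrt\epsilon}{\beta}\,\eta\le\frac\eta4$$

for small $c_*$. If $\sigma=0$, these parts are empty, and the bound $\eta/4$ still holds.

By Lemma 3.6, the union of the parts with $|y|>t+\eta$ has probability at most $\frac12(\delta_+-\eta)(1+C_1\sigma^2)$. The union of the caps indexed by $N_-$ has probability at most $\frac12\delta_-(1+C_1\sigma^2)$. Adding (20), we obtain

$$\begin{aligned}v&\le\Big(\epsilon-\frac\eta2\Big)(1+C_1\sigma^2)+\frac\eta4+\frac{C_2\epsilon\sigma^2}{\beta^2}\\&\le\epsilon-\frac\eta4+(C_1+C_2)\frac{\epsilon\sigma^2}{\beta^2}=\epsilon.\end{aligned}$$

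This contradicts $v>\epsilon$. ■

**Corollary 4.3:** Let $0<\beta\le1$ and $m\sqrt\epsilon\le c_*\beta$.

1) At any design with $|u_i+u_j|\ge\beta$ for all $i,j$, the joint constraint (1) is equivalent to (2) with $\kappa=1-2\epsilon$.

2) Suppose that the system consists of $m/2$ two-sided rows $\underline b_i(x)\le a_i(x)^T\xi\le\overline b_i(x)$ with affine bounds. At any design with $|u_i\pm u_j|\ge\beta$ for all $i\ne j$, the joint constraint is equivalent to the SOC constraints

$$\underline b_i+(1-2\epsilon)\pi_i\le a_i^T\mu\le\overline b_i-(1-2\epsilon)\pi_i,\qquad 2(1-\epsilon)\pi_i\le\overline b_i-\underline b_i.$$

*Proof:* Substitute (4) into (17). ■

If the $a_i$ do not depend on $x$, the separation condition can be checked in advance. Otherwise, the equivalence holds on the set of designs that satisfy it. The next example shows that the threshold for $m\sqrt\epsilon$ has the correct order.

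**Proposition 4.4:** Let $n,m\ge2$, $0<\beta\le1/100$, $\epsilon\le1/3$, and $m\sqrt\epsilon\ge40\beta$. There are $m$ unit normals with $|u_i+u_j|\ge\beta$ for all $i,j$ such that (1) fails when every $\delta_i$ equals $2\epsilon$.

*Proof:* We work in a plane. On $\{(s,z)\in\mathbb B^2:-20\beta\le s\le10\beta\}$, take the density proportional to $(s+20\beta)/\sqrt{1-s^2}$. It is log-concave because

$$-(s+20\beta)^{-2}+(1+s^2)(1-s^2)^{-2}<0.$$

The first coordinate has a triangular density with mean zero. Given $s$, the second coordinate is uniform on the vertical chord. Hence the distribution belongs to $\mathcal L_2$, and

$$\mathbb P(s\ge\beta/2)=1-(41/60)^2>0.53.$$

The two arcs of the unit circle with $\beta/2\le s\le10\beta$ each have length at most $10\beta$. Divide each into $\lfloor m/2\rfloor$ equal pieces and put a normal at each midpoint, repeating one if $m$ is odd. Then $|u_i+u_j|\ge\beta$. Every point of the arcs is within $\rho=15\beta/m$ of a normal, and $\rho^2\le\epsilon/5$.

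On a chord with $s\ge\beta/2$, each point closer than $2\epsilon-\rho^2/2\ge1.9\epsilon$ to either endpoint violates some row. The chord has length between $1.98$ and $2$, so the conditional violation probability is at least $1.9\epsilon$. The total is at least $0.53\cdot1.9\epsilon>\epsilon$. ■

### C. Sandwich Approximation for Arbitrary Normals

For $\epsilon\le1/3$, Theorem 4.1 shows that (1) always implies (2) with $\kappa=1-2\epsilon$. We now give a conservative approximation that needs no assumption on the normals.

**Theorem 4.5:** There is a universal $c_0\in(0,1)$ with the following property. Let $0<\epsilon\le1/3$, and let $k\ge1$ be an integer such that

$$m\le(c_0k/\epsilon)^{k/2}\qquad\text{or}\qquad n\le k.$$

Then (2) with $\kappa=1-\epsilon/k$ implies (1).

*Proof:* Put $\delta=\epsilon/k$. If $n\le k$, then $\sigma_k=0$, and Lemma 3.5 gives the result. Assume instead that $m\le(c_0/\delta)^{k/2}$. For $k=1$, apply Theorem 4.2 with $\beta=1$, taking $c_0\le c_*^2$.

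Let $k\ge2$, and suppose that some $X\in\mathcal L_n$ has

$$v:=\mathbb P\big(\max_iu_i^TX>1-\delta\big)>k\delta.$$

Then $\mathbb P(|X|>1-\delta)>k\delta$. By Lemma 3.5, $\sigma:=\sigma_k$ is positive. The same lemma shows that, for each $j<k$, either $\sigma_j>1/12$ or $12(j+1)\sigma_j>k-j$. In both cases $\sigma_j\ge(k-j)/(12k)$, so

$$\sigma_0\cdots\sigma_{k-1}\ge\frac{k!}{(12k)^k}\ge36^{-k}. \tag{21}$$

Set $\eta=\delta\min\{1,36\sigma\}$, and split the violation event at the radius $1-\delta+\eta$.

If $\eta=\delta$, the outer part is empty. Otherwise $\eta=36\sigma\delta$, and Lemma 3.5 bounds its probability by

$$k(\delta-\eta)(1+18\sigma)\le k\delta-k\eta/2.$$

In both cases, the outer part has probability at most $k\delta-\eta$.

Since $k\ge2$, we have $\eta^{k/2}\le36\sigma\delta^{k/2}$. By Lemma 3.3 and (21), the inner part has probability at most

$$\frac{m\eta\,(C\eta)^{k/2}}{\sigma}\le36\eta\,m\,(C\delta)^{k/2}\le36\eta\,(Cc_0)^{k/2}\le\eta,$$

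provided that $Cc_0\le1/36$. Thus $v\le k\delta$, a contradiction. ■

To measure the quality of this approximation, let $\Delta(m,n,\epsilon)$ be the supremum of the margins $1-\kappa$ for which (2) implies (1) for all systems of $m$ rows in dimension $n$.

**Theorem 4.6:** Let $0<\epsilon\le1/3$.

1) Let $k^*$ be the least positive integer $k$ with $(k/\epsilon)^{k/2}\ge m$. For all $m,n\ge1$,

$$\frac{c\,\epsilon}{\min\{n,k^*\}}\le\Delta(m,n,\epsilon)\le\frac{C\epsilon}{\min\{n,k^*\}}. \tag{22}$$

2) If $2\le m\le\sqrt{c_0/\epsilon}$, then $\Delta(m,n,\epsilon)=\epsilon$ for every $n$.

3) For fixed $n$ and fixed $\alpha>0$ with $2\alpha\notin\mathbb N$,

$$\lim_{\epsilon\to0}\frac{\Delta(\lceil\epsilon^{-\alpha}\rceil,n,\epsilon)}{\epsilon}=\frac1{\min\{n,\lceil2\alpha\rceil\}}. \tag{23}$$

*Proof:* Theorem 4.1 gives $\Delta\le2\epsilon$. We claim that, for $2\le d\le n$,

$$\Delta\le1-(1-\epsilon)^{1/d}+128\,m^{-2/(d-1)}. \tag{24}$$

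We use the classical net approximation of a ball by a polytope (cf. [18]). Put $\rho=16m^{-1/(d-1)}$. We may assume $\rho<\sqrt2$, since (24) is otherwise trivial. A volume comparison in the shell with radii $1\pm\rho/2$ shows that a maximal $\rho$-separated subset of the unit sphere of $\mathbb R^d$ has at most

$$2d(1+2/\rho)^{d-1}\le(16/\rho)^{d-1}=m$$

points. Take these points as normals, with repetitions if needed. Then $\max_iu_i^Ty\ge(1-\rho^2/2)|y|$ on $\mathbb R^d$. Testing with the uniform distribution on $\mathbb B^d$, every valid margin $\delta$ must satisfy

$$1-\delta\ge(1-\rho^2/2)(1-\epsilon)^{1/d}.$$

This proves (24).

For part 1, the lower bound follows from Theorem 4.5 with $k=n$ and with $k=\lceil1/c_0\rceil k^*$. For the upper bound, let $d=\min\{n,k^*\}$. If $d=1$, use $\Delta\le2\epsilon$. If $d\ge2$, the minimality of $k^*$ gives $m^{-2/(d-1)}<\epsilon/(d-1)$. Since $1-(1-\epsilon)^{1/d}\le2\epsilon/d$, (24) yields $\Delta\le C\epsilon/d$.

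For part 2, Theorem 4.5 with $k=1$ gives $\Delta\ge\epsilon$. Two opposite normals and the uniform distribution on the corresponding diameter give $\Delta\le\epsilon$.

For part 3, let $d=\min\{n,\lceil2\alpha\rceil\}$. For small $\epsilon$, Theorem 4.5 gives $\Delta\ge\epsilon/d$. If $d=1$, two opposite normals give the matching upper bound. If $d\ge2$, then $d-1<2\alpha$, so the last term of (24) is $o(\epsilon)$. Hence $\Delta\le\epsilon/d+o(\epsilon)$. ■

## V. Case Study

We apply the results to the modified IEEE 9-bus system of [1], which has two wind power plants. No new simulations were run.

### A. Individual Constraints

Table I compares the coefficient from the main theorem of [1] with the exact one.

TABLE I. SAFETY COEFFICIENT $\kappa$ FOR ONE INEQUALITY

| $\epsilon$ | 1% | 5% | 10% | 25% |
|---|---|---|---|---|
| Conservative approximation [1] | 0.987 | 0.936 | 0.868 | 0.639 |
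| Exact value (16) | 0.980 | 0.900 | 0.800 | 0.500 |

By Theorem 4.1, the dispatches that [1] computed from its relaxing approximation are feasible, and hence optimal, for the individually constrained DR problem. With 5000 data points, the average costs reported there for this approximation are 6046 at $\epsilon=5\%$ and 5885 at $\epsilon=10\%$. The lowest average costs previously certified were 6104 and 5994.

### B. Joint Constraints

With nine lines and three generators, the line, generation, and reserve limits give $m=30$ one-sided rows. At a joint risk of 5%, an equal Bonferroni split requires $\kappa\approx0.997$, even with the exact individual coefficient. Since $n=2$, Theorem 4.5 certifies $\kappa=0.975$. This uses only the elementary case $n\le k$, which involves no unspecified constant. The dimension-free case is relevant to systems with many uncertain injections.

## VI. Conclusions and Future Work

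For log-concave distributions with their mean at the center of an ellipsoidal support, we obtained an exact SOC reformulation of an individual DR chance constraint at every risk level. For joint constraints with separated or exactly opposite normals, we obtained an exact reformulation when $m\sqrt\epsilon\le c_*\beta$. For arbitrary normals and $\epsilon\le1/3$, we determined the best uniform margin up to universal factors.

We have not computed $c_*$ and $c_0$, and the values implicit in the proofs are small. Usable values are needed before the dimension-free results can be applied at risk levels such as 5%. Other open questions are the limit in (23) when $2\alpha$ is an integer, and joint constraints over supports that are skewed or have flat faces.
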